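\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\br}{\mathbb R}
\newcommand{\bc}{\mathbb C}
\newcommand{\bz}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\Cv}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\sinc}{sinc}

\title{A Sharp Crowther Criterion for\\ Covariance Estimation in Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural variability of a molecule imaged by cryo-electron microscopy (cryo-EM) can be studied through its 3D covariance. Katsevich, Katsevich, and Singer estimate this covariance by inverting a linear operator built from the viewing directions. We ask how many distinct directions the inversion needs at angular bandlimit $K$, and find three different thresholds. The operator can be made invertible with $(K+1)(K+2)/2$ directions and no fewer. Stable inversion takes asymptotically $2K^2/\pi$ directions. With any smaller constant, the least eigenvalue is exponentially small however the directions are placed and weighted. With any larger constant, we construct a stable design. Approximating the operator by its limit, the projection covariance transform, takes $(4\sqrt3/\pi)K^2$ directions. The optimality of this last constant uses the recently announced sharpness of the planar Cohn--Elkies bound; without that result it is determined to within $1.2\%$. The stability threshold also holds without discretization. Recovering the covariance of a molecule of diameter $D$ to resolution $d$ takes asymptotically $2\pi(D/d)^2$ views, where Crowther's criterion for a single structure gives $\pi D/d$.
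\end{abstract}

\noindent\textbf{Key words.} Cryo-electron microscopy, heterogeneity, covariance estimation, projection covariance transform, Crowther criterion, Landau density, universal sampling, linear programming bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 92C55, 44A12, 94A20, 42C15, 52C15

\section{Introduction}

\subsection{Covariance estimation from finitely many views}

The first question about a tomographic experiment is how many views it needs. We study this question when the unknown is the covariance of a random three-dimensional object, each copy of which is seen from one direction only.

We work in the model of Katsevich, Katsevich, and Singer \cite[Section 5]{kks}. Let $\mathscr H_k$ consist of the restrictions to $S^2$ of the complex homogeneous polynomials of degree $k$ on $\br^3$. The Fourier transform of the object lies in
\[
\hat{\mathscr V}=\Big\{\xi=r\alpha\mapsto\sum_{k=0}^K f_k(r)a_k(\alpha)\ :\ a_k\in\mathscr H_k\Big\}\subset L^2(\br^3,d\xi/|\xi|).
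\]
The radial functions $f_k$ are real, and those whose indices have a given parity are orthonormal in $L^2(\br^+,r\,dr)$. By the Fourier slice theorem, projecting along $\theta\in S^2$ corresponds to the restriction map $\hat P_\theta:\hat{\mathscr V}\to L^2(\theta^\perp)$. Its range has dimension $\hat q=(K+1)(K+2)/2$. If the object has covariance $\Sigma$, then its clean images in direction $\theta$ have covariance $\hat P_\theta\Sigma\hat P_\theta^H$.

A \emph{design} $\nu$ is a list of directions $\theta_1,\dots,\theta_m$ with positive weights $w_s$ summing to one. The weight $w_s$ is the fraction of the images taken along $\theta_s$. The least-squares estimator of \cite{kks} inverts the positive semidefinite operator
\begin{equation}
\hat L_\nu(\Sigma)=\sum_{s=1}^m w_s\,\hat P_{\theta_s}^H\hat P_{\theta_s}\,\Sigma\,\hat P_{\theta_s}^H\hat P_{\theta_s},
\end{equation}
which acts on complex matrices with the Frobenius inner product. If the sum is replaced by the uniform average over $S^2$, we obtain the \emph{projection covariance transform} $\hat L$. It satisfies $\lambda_{\min}(\hat L)\ge 1/(2\pi)$ for every $K$.

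\begin{problem}\label{main_problem}
How large must $m$ be, as a function of $K$, for there to be designs that are
\begin{enumerate}
\item[(i)] \emph{invertible}: $\lambda_{\min}(\hat L_\nu)>0$;
\item[(ii)] \emph{stable}: $\lambda_{\min}(\hat L_\nu)\ge c$, with $c>0$ independent of $K$;
\item[(iii)] \emph{accurate}: $(1-\eps_K)\hat L\preceq\hat L_\nu\preceq(1+\eps_K)\hat L$, with $\eps_K\to0$ as $K\to\infty$?
\end{enumerate}
\end{problem}

All three properties matter in \cite{kks}. The first makes the estimator well defined, and the second controls its amplification of noise. The third justifies the fast algorithm of that paper, which selects nearly uniform directions and then inverts $\hat L$ instead of $\hat L_\nu$.

Random quantities are set in boldface and function spaces in script. The Fourier transform is $\hat g(y)=\int g(t)e^{-it\cdot y}dt$. Spheres and circles carry unnormalized area and arc length, and $|\Omega|$ is the measure of a set $\Omega$. The letters $c,C$ denote positive constants that do not depend on $K$.

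\subsection{Resolution in cryo-electron microscopy}

In cryo-EM, many copies of a molecule are frozen in ice and each yields one noisy projection. When the copies differ in conformation, the leading eigenvectors of their covariance describe the main modes of variation. As in \cite{kks}, we take the orientations to be known and leave out the contrast transfer function.

For a rigid molecule of diameter $D$, the criterion of Crowther, DeRosier, and Klug \cite{crowther} states that resolution $d$ requires $\pi D/d$ views. If the molecule is scaled to fit in the unit ball $B$, this number is the maximal frequency $\omega=\pi D/d$. The corresponding question for the covariance makes no reference to a basis.

\begin{problem}\label{physical_problem}
Let $\Cv\in L^2(B\times B)$ be the covariance function of a random molecule supported in $B$. From how many directions must the image covariances be known in order to recover the frequencies of $\Cv$ up to $\omega$ stably?
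\end{problem}

\subsection{Previous work}

\subsubsection{Work related to Problem \ref{main_problem}}

It is shown in \cite{kks} that, for fixed $K$, independent uniform directions give $\hat L_\nu\to\hat L$ as $m\to\infty$. And\'en and Singer \cite{anden} observe by counting that a covariance on a grid of side $N$ calls for on the order of $N^2$ images. In the present model, counting unknowns in the largest diagonal block of $\hat L_\nu$ gives $m\ge(K+2)^2/4$. On the other side, the summand defining $\hat L_\nu$ is an even spherical polynomial of degree at most $4K$ in $\theta_s$. A positive cubature rule of that degree therefore gives $\hat L_\nu=\hat L$, and the Gauss product rule does so with $(2K+1)^2$ directions. So the order $K^2$ comes from standard arguments. We know of no earlier determination of any of the three thresholds. Yun, Caponera, and Panaretos \cite{yun} obtain statistical rates in a different setting, where each particle is seen at two or more tilts.

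Our tools come from sampling theory. Landau \cite{landau} proved that stable sampling of functions with spectrum in $S\subset\br^2$ requires density at least $|S|/(4\pi^2)$, and Marzo \cite{marzo} proved an analogue for point samples of spherical polynomials. Olevskii and Ulanovskii \cite{ou} and Matei and Meyer \cite{mm} constructed \emph{universal} sets, which sample every compact spectrum of small enough measure. We use an elementary periodic form of this idea, known as multicoset sampling \cite{feng}. For point samples of scalar polynomials, Huang \cite{huang} recently bounded the cost of asymptotically isometric sampling between linear programming and lattice packing bounds. Linear programming is applied to the related stealthy configurations in \cite{ccv}. Our treatment of accuracy follows the same pattern. The additional step is to show that covariances detect every frequency of the design below $4K$.

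\subsubsection{Work related to Problem \ref{physical_problem}}

Logan \cite{logan} gave a rigorous form of Crowther's criterion for a single function on the unit disc: a function invisible from $m$ directions has little energy at frequencies appreciably below $m$, and this cutoff is sharp. Such functions are called ghosts; see \cite{natterer} for the resulting theory of resolution. That theory does not cover the covariance. Here the unknown is a function on $\br^6$, and each view reveals its Fourier transform on a four-dimensional subspace of the special form $\theta^\perp\times\theta^\perp$.

\subsection{Our contribution}

We show that the three parts of Problem \ref{main_problem} have three different answers.
\begin{center}
\begin{tabular}{lll}
Property & Number of directions & Result\\ \hline
invertible & exactly $(K+1)(K+2)/2$ & Proposition \ref{invertible}\\
stable & $(2/\pi)K^2\approx0.637K^2$ & Propositions \ref{unstable} and \ref{stable}\\
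accurate & $(4\sqrt3/\pi)K^2\approx2.205K^2$ & Proposition \ref{accurate}
\end{tabular}
\end{center}
In the last two rows, every larger constant suffices and no smaller one does. The lower bound in the last row is proved in terms of the planar Cohn--Elkies constant, whose exact value we take from the preprint \cite{openai}. Published estimates give $2.179$ in its place. Nothing else depends on \cite{openai}.

The second row is the main result. It shows that over a whole range of $m$, almost every design determines the covariance and yet every design is exponentially unstable. The constant $2/\pi$ comes from the triangular area filter of \cite{kks}, which turns out to be a local Nyquist density for viewing directions. The same constant solves Problem \ref{physical_problem}, whose answer is $2\omega^2/\pi=2\pi(D/d)^2$.

Section \ref{geometry} sets up the geometry. Sections \ref{sec:inv}, \ref{sec:stab}, and \ref{sec:acc} treat the three parts of Problem \ref{main_problem}, and Section \ref{sec:phys} treats Problem \ref{physical_problem}. Section \ref{discussion} discusses limitations and open questions. The two longest proofs are in Appendices \ref{app:ghost} and \ref{app:lp}.

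\section{The geometry of $\hat L_\nu$}\label{geometry}

In this section, we express $\hat L_\nu$ through integrals over pairs of points on great circles. We then find how fast the integrand can oscillate as the circle tilts.

\subsection{Reduction to the sphere}

Let $\Gamma_\theta=S^2\cap\theta^\perp$. For a function $\G$ on $S^2\times S^2$, put
\[
E_\G(\theta)=\int_{\Gamma_\theta\times\Gamma_\theta}|\G|^2,\qquad \bar E_\G=\frac1{4\pi}\int_{S^2}E_\G(\theta)\,d\theta .
\]
The basic identity of \cite[Section 3.1]{kks} is
\begin{equation}\label{filter}
\bar E_\G=\int_{S^2\times S^2}\frac{|\G(\alpha,\beta)|^2}{2\pi|\alpha\times\beta|}\,d\alpha\,d\beta .
\end{equation}
To check it, note that both sides integrate $|\G|^2$ against a rotation-invariant measure, and that under both measures the angle between $\alpha$ and $\beta$ has constant density $4\pi$ on $[0,\pi]$. The denominator in (\ref{filter}) is the \emph{triangular area filter}.

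A matrix $\Sigma$ corresponds to a kernel $\sum_{k_1,k_2}f_{k_1}(r_1)f_{k_2}(r_2)\G^{k_1,k_2}(\alpha,\beta)$ with $\G^{k_1,k_2}\in\mathscr H_{k_1}\otimes\mathscr H_{k_2}$. The spaces $f_k\mathscr H_k$ are mutually orthogonal, and so are their restrictions to any central plane. This follows from radial orthogonality for indices of equal parity, and from the symmetry $\xi\mapsto-\xi$ otherwise. Hence $\norm\Sigma_F^2=\sum\norm{\G^{k_1,k_2}}_2^2$ and
\begin{equation}\label{form}
\langle\hat L_\nu\Sigma,\Sigma\rangle=\sum_sw_s\norm{\hat P_{\theta_s}\Sigma\hat P_{\theta_s}^H}_F^2=\sum_{k_1,k_2}\sum_sw_sE_{\G^{k_1,k_2}}(\theta_s).
\end{equation}

Let $\mathscr W_K$ be the space of polynomials on $S^2\times S^2$ of degree at most $K$ in each variable. It is invariant under rotations and contains every $\mathscr H_{k_1}\otimes\mathscr H_{k_2}$ with $k_1,k_2\le K$. It is the sum of the four such spaces with $k_1,k_2\in\{K-1,K\}$, and by parity these four are orthogonal on each $\Gamma_\theta\times\Gamma_\theta$. Therefore $c_1\hat L\preceq\hat L_\nu\preceq c_2\hat L$ holds if and only if
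\begin{equation}\label{mz}
c_1\bar E_\G\le\sum_sw_sE_\G(\theta_s)\le c_2\bar E_\G\qquad\text{for all }\G\in\mathscr W_K .
\end{equation}
The addition theorem for spherical harmonics and (\ref{filter}) also give
\begin{equation}\label{sup}
\norm\G_\infty\le\frac{(K+1)^2}{4\pi}\norm\G_2,\qquad\norm\G_2^2\le2\pi\bar E_\G,\qquad\G\in\mathscr W_K .
\end{equation}

\subsection{The triangular area filter as a Nyquist density}\label{nyquist}

We parametrize the upper hemisphere by $\theta(t)=(-t,1)/\sqrt{1+|t|^2}$, $t\in\br^2$. The area element is $(1+|t|^2)^{-3/2}dt$. As $u$ runs over $S^1$, the point
\[
\alpha(t,u)=(u\cos\varphi,\ \sin\varphi),\qquad\varphi=\arctan(t\cdot u),
\]
runs over $\Gamma_{\theta(t)}$ with speed $\mathcal J(t,u)=\sqrt{1+|t|^2}/(1+(t\cdot u)^2)$. With $g_{u,v}(t)=\G(\alpha(t,u),\alpha(t,v))$, we thus have
\begin{equation}\label{chart}
E_\G(\theta(t))=\int_{S^1\times S^1}|g_{u,v}(t)|^2\mathcal J(t,u)\mathcal J(t,v)\,du\,dv .
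\end{equation}
The next lemma says that $g_{u,v}$ is locally bandlimited to $K$ times the rhombus
\[
\Pi(u,v)=\{z_1u+z_2v:\ |z_1|,|z_2|\le1\}.
\]

\begin{lemma}\label{local}
Fix $\kappa>0$ and $N\ge1$, and let $\chi$ range over a bounded subset of $C_0^\infty(\br^2)$. Uniformly in $K\ge1$, $\G\in\mathscr W_K$, and $u,v\in S^1$,
\[
|\widehat{\chi g_{u,v}}(y)|\le C(K+|y|)^{-N}\norm\G_\infty\qquad\text{if }\dist(y,K\Pi(u,v))\ge\kappa K .
\]
\end{lemma}

\begin{proof}
The function $\G((u\cos\varphi,\sin\varphi),(v\cos\psi,\sin\psi))$ is a trigonometric polynomial of degree at most $K$ in each of $\varphi,\psi$. Its coefficients are bounded by $\norm\G_\infty$. Since $N$ is arbitrary, it suffices to bound each of the $(2K+1)^2$ integrals $\int\chi e^{i\Phi}dt$, where
\[
\Phi(t)=j\arctan(t\cdot u)+l\arctan(t\cdot v)-t\cdot y,\qquad|j|,|l|\le K .
\]
For every $t$,
\[
\nabla\Phi(t)+y=\frac{j\,u}{1+(t\cdot u)^2}+\frac{l\,v}{1+(t\cdot v)^2}\in K\Pi(u,v).
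\]
So $|\nabla\Phi|\ge\dist(y,K\Pi(u,v))\ge(K+|y|)/(1+3/\kappa)$. Each derivative of $\Phi/(K+|y|)$ is uniformly bounded, and repeated integration by parts \cite[Theorem 7.7.1]{hormander} gives the estimate.
\end{proof}

The Landau density of $K\Pi(u,v)$ is $K^2|u\times v|/\pi^2$, a multiple of the triangular area filter. It is largest when $u\perp v$. Since $\theta$ and $-\theta$ give the same view, the set of directions has area $2\pi$, and this suggests the count $2K^2/\pi$. Section \ref{sec:stab} proves that the count is right.

To transfer planar sampling sets to the sphere, we need charts that waste little area.

\begin{lemma}\label{atlas}
For each $\eps>0$ there are finitely many rotations $R_i$, open triangles $O_i\subset\{|t|<1\}$ with $\sum_i|O_i|<2\pi+\eps$, and real $\chi_i\in C_0^\infty(O_i)$ with $|\chi_i|\le1$, such that every even continuous $F$ satisfies
\[
\frac1{4\pi}\int_{S^2}F=\sum_i\int_{\br^2}\chi_i(t)^2F(R_i\theta(t))\,dt .
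\]
\end{lemma}

\begin{proof}
Cut a closed hemisphere into small geodesic triangles, and let $R_ie_3$ lie in the $i$th. Its preimage under $t\mapsto R_i\theta(t)$ is a planar triangle, and the ratio of the two areas tends to one with the mesh size. Enlarge the planar triangles slightly to get $O_i$. Their images form an open cover of $S^2/\{\pm1\}$. Take a subordinate smooth partition of unity of the form $\sum\psi_i^2=1$, and set $\chi_i(t)=(2\pi)^{-1/2}(1+|t|^2)^{-3/4}\psi_i(R_i\theta(t))$.
\end{proof}

\section{Invertibility of $\hat L_\nu$}\label{sec:inv}

Here we show that the number of directions needed for invertibility equals the number of coefficients in one image. Our design is a union of conical tilt series. The numbers of points on the cones are those of Bos's arrays for scalar polynomial interpolation \cite{bos}.

\begin{proposition}\label{invertible}
If $m<\hat q$, then $\hat L_\nu$ is singular for every design. If $m\ge\hat q$, then it is invertible for almost every choice of directions. In particular, it is invertible for any $\hat q$ directions obtained as follows: for $j=0,\dots,\lfloor K/2\rfloor$, take $2K+1-4j$ distinct directions at angle $\tau_j$ from $e_3$, where the $\tau_j\in(0,\pi/2)$ are distinct.
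\end{proposition}

The proof removes one cone at a time. Let $Q_\tau(x)=(x_1^2+x_2^2)\cos^2\tau-x_3^2\sin^2\tau$.

\begin{lemma}\label{cone}
Let $G(x,y)$ be a polynomial on $\br^3\times\br^3$, homogeneous of degree $k_1$ in $x$ and $k_2$ in $y$, and let $0<\tau<\pi/2$. Suppose $G$ vanishes on $\theta^\perp\times\theta^\perp$ for more than $k_1+k_2$ directions $\theta$ at angle $\tau$ from $e_3$. Then $Q_\tau(x\times y)$ divides $G$.
\end{lemma}

\begin{proof}
Write $\theta=(\sin\tau\cos\varphi,\sin\tau\sin\varphi,\cos\tau)$ and $z=e^{i\varphi}$. Then $z\,(\theta\cdot x)=p_x(z)$, where
\[
p_x(T)=\tfrac12(x_1-ix_2)T^2\sin\tau+x_3T\cos\tau+\tfrac12(x_1+ix_2)\sin\tau .
\]
The map $x\mapsto p_x$ identifies $\bc^3$ with the polynomials of degree at most two. It identifies the complexification of $\theta^\perp$ with those that vanish at $z$. We regard $G$ as a function of two such polynomials.

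For fixed $l_1,l_2$ of degree at most one, $G((T-z)l_1,(T-z)l_2)$ is a polynomial in $z$ of degree at most $k_1+k_2$. By hypothesis it has more roots than that, so it is zero. Thus $G$ vanishes on all pairs with a common root. These pairs are dense in the zero set of the resultant of two quadratics, which is an irreducible polynomial of bidegree $(2,2)$. So the resultant divides $G$. The same reasoning applies to $Q_\tau(x\times y)$, which is nonzero and has bidegree $(2,2)$. It is therefore a nonzero constant multiple of the resultant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{invertible}]
By (\ref{form}), $\hat L_\nu$ is singular exactly when some nonzero $G$ of bidegree $(k_1,k_2)$, with $k_1,k_2\le K$, vanishes on every $\theta_s^\perp\times\theta_s^\perp$.

If $m<\hat q=\dim\mathscr H_K$, then some nonzero form $F$ of degree $K$ vanishes at all the $\theta_s$. For $x,y\in\theta_s^\perp$ the vector $x\times y$ is a multiple of $\theta_s$, so we may take $G(x,y)=F(x\times y)$.

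Now consider the conical design, which has $\sum_j(2K+1-4j)=\hat q$ directions, and let $G$ vanish on all its planes. Lemma \ref{cone} gives $G=Q_{\tau_0}(x\times y)G_1$, where $G_1$ has total degree at most $2K-4$. If $\theta$ lies on another cone, then $Q_{\tau_0}(x\times y)=|x\times y|^2Q_{\tau_0}(\theta)$ is nonzero on a dense subset of $\theta^\perp\times\theta^\perp$. So $G_1$ vanishes on the planes of the remaining cones, and the step can be repeated. In the end $G$ is divisible by a polynomial of degree $4\lfloor K/2\rfloor+4>2K$, so $G=0$.

Finally, for $m\ge\hat q$ the determinant of $\hat L_\nu$ is a real analytic function on $(S^2)^m$ that is not identically zero. Its zero set has measure zero and does not depend on the weights.
\end{proof}

\begin{remark}
For the mean volume, uniqueness and stability cost the same. A product of linear forms is invisible from any given $K$ directions. For $m=K+1$ equally spaced views about one axis, the trapezoidal rule in longitude is exact and gives $\frac1m\sum_s\int_{\Gamma_{\theta_s}}|a|^2\ge\norm a_2^2/\pi$ for $a\in\mathscr H_k$, $k\le K$. The next section shows that the covariance behaves differently.
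\end{remark}

\section{Stability of $\hat L_\nu$}\label{sec:stab}

\subsection{Ghosts below the critical density}

The obstruction to stability is local on the sphere of directions, and we state it in that form. The case $\Omega=S^2$ is the lower bound for Problem \ref{main_problem}(ii).

\begin{proposition}\label{unstable}
Let $0<\rho<2/\pi$, and let $\Omega=-\Omega$ be a nonempty open subset of $S^2$. There are $\gamma>0$ and $K_0$ with the following property. If $K\ge K_0$ and a design has at most $\rho K^2|\Omega|/(4\pi)$ directions in $\Omega$, then some real $\G\in\mathscr H_K\otimes\mathscr H_K$ with $\G(\alpha,\beta)=\G(\beta,\alpha)$ satisfies
\[
\norm\G_2=1,\qquad E_\G(\theta_s)\le e^{-\gamma K}\quad\text{for all }s .
\]
In particular, $\lambda_{\min}(\hat L_\nu)\le e^{-\gamma K}$.
\end{proposition}

Thus a single undersampled cap of directions destroys stability, however many views are taken elsewhere. The proof is in Appendix \ref{app:ghost}. It counts dimensions in a space of polynomials concentrated near a perpendicular pair of points, which oscillate rapidly across the great circle through the pair and slowly along it.

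\subsection{Constructing stable designs}

\begin{proposition}\label{stable}
Let $\rho>2/\pi$. There are $c_1,c_2>0$ such that, for all large $K$, some design with equal weights and at most $\rho K^2$ directions satisfies $c_1\hat L\preceq\hat L_\nu\preceq c_2\hat L$. In particular, $\lambda_{\min}(\hat L_\nu)\ge c_1/(2\pi)$.
\end{proposition}

One set of directions must sample all the functions $g_{u,v}$ at once, and a lattice cannot do this economically. Suppose a planar lattice has a dual vector $y$ with $0<|y|<4$, where dual means that $y\cdot t\in2\pi\bz$ on the lattice. Then $\pm y/2$ lie inside a thin rhombus $\Pi(u,v)$, and $\sin(y\cdot t/2)$ vanishes on the lattice. Excluding such vectors forces density at least $2\sqrt3/\pi^2$, whereas we need nearly $1/\pi^2$. We use a union of cosets, in the manner of \cite{feng}.

\begin{lemma}\label{universal}
For each $\eps>0$ there are a periodic set $\Lambda\subset\br^2$ with $\dens\Lambda<\pi^{-2}+\eps$ and constants $\kappa,c,C>0$ such that
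\[
c\norm g_2^2\le\sum_{t\in\Lambda}|g(t)|^2\le C\norm g_2^2
\]
whenever $g\in L^2(\br^2)$ and $\hat g$ is supported within distance $\kappa$ of some $\Pi(u,v)$.
\end{lemma}

\begin{proof}
Each rhombus has area at most $4$ and perimeter $8$, so its $2\kappa$-neighborhood has area at most $4+16\kappa+4\pi\kappa^2$. Its $\kappa$-neighborhood therefore contains at most $r=\lfloor(4+16\kappa+4\pi\kappa^2)/\kappa^2\rfloor$ points of any translate of $\kappa\bz^2$. Put
\[
T=\frac{2\pi}\kappa,\qquad h=T(\sqrt2,\sqrt3),\qquad\Lambda=\bigcup_{j=0}^{r-1}(T\bz^2+jh).
\]
The density $r/T^2$ tends to $\pi^{-2}$ as $\kappa\to0$. Fourier inversion and Parseval's identity on each coset give
\[
\sum_{t\in\Lambda}|g(t)|^2=\frac{\kappa^2}{(2\pi)^4}\int_{[0,\kappa)^2}\sum_{j=0}^{r-1}\Big|\sum_{k\in\bz^2}z_k^j\,\hat g(y+\kappa k)\Big|^2dy,\qquad z_k=e^{i\kappa k\cdot h}.
\]
The numbers $z_k$ are distinct. For each $y$, at most $r$ indices $k$ contribute, and they lie in a finite set independent of $y,u,v$. The matrix $(z_k^j)$ restricted to these indices is thus one of finitely many injective Vandermonde matrices. So the integrand is uniformly comparable to $\sum_k|\hat g(y+\kappa k)|^2$, and the lemma follows.
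\end{proof}

\begin{proof}[Proof of Proposition \ref{stable}]
Apply Lemmas \ref{atlas} and \ref{universal} with $\eps$ so small that $\rho_0=\dens\Lambda\cdot\sum_i|O_i|<\rho$. The design consists of the directions
\[
R_i\theta(t),\qquad t\in O_i\cap K^{-1}\Lambda .
\]
Their number is $m=(\rho_0+o(1))K^2$.

Write $\norm g_{(K)}^2=K^{-2}\sum_{t\in K^{-1}\Lambda}|g(t)|^2$. A unit square contains $O(K^2)$ points of $K^{-1}\Lambda$, so the Sobolev embedding on unit squares gives $\norm g_{(K)}\le C\norm g_{H^2}$.

Fix a real $\chi\in C_0^\infty(\br^2)$ and let $\G\in\mathscr W_K$. Split $\chi g_{u,v}=g_0+g_1$, where $g_0$ keeps the frequencies within $\kappa K$ of $K\Pi(u,v)$. After rescaling, Lemma \ref{universal} shows that $\norm{g_0}_{(K)}$ and $\norm{g_0}_2$ are uniformly comparable. Lemma \ref{local} and (\ref{sup}) give
\[
\norm{g_1}_{H^2}^2\le CK^{-6}\norm\G_\infty^2\le CK^{-2}\bar E_\G .
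\]
By the triangle inequality,
\[
c\norm{\chi g_{u,v}}_2^2-CK^{-2}\bar E_\G\le\norm{\chi g_{u,v}}_{(K)}^2\le C\norm{\chi g_{u,v}}_2^2+CK^{-2}\bar E_\G .
\]
We integrate in $u,v$ and use (\ref{chart}), where $\mathcal J$ is bounded above and below on the support of $\chi$. With $I=\int\chi(t)^2E_\G(\theta(t))dt$, the result is
\begin{equation}\label{patch}
cI-CK^{-2}\bar E_\G\le K^{-2}\sum_{t\in K^{-1}\Lambda}\chi(t)^2E_\G(\theta(t))\le CI+CK^{-2}\bar E_\G .
\end{equation}
Apply the left inequality to $\G(R_i\cdot,R_i\cdot)$ with $\chi=\chi_i$, and sum over $i$. By Lemma \ref{atlas}, $K^{-2}\sum_sE_\G(\theta_s)\ge(c-CK^{-2})\bar E_\G$. Apply the right inequality to the same functions with a cutoff equal to one on the unit disc. This gives $K^{-2}\sum_sE_\G(\theta_s)\le C\bar E_\G$. Hence (\ref{mz}) holds for large $K$.
\end{proof}

\section{Replacing $\hat L_\nu$ by $\hat L$}\label{sec:acc}

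Stability is governed by the rhombi of largest area. Accuracy is governed by the longest ones, because the sets $2\Pi(u,v)$, which carry the frequencies of $|g_{u,v}|^2$, sweep out the disc of radius $4$. This leads to a circle packing problem.

Call a real, even, continuous function $f$ on $\br^2$ \emph{admissible} if $f$ and $\hat f$ are integrable, $\hat f\ge0$, $\hat f(0)>0$, and $f(y)\le0$ for $|y|\ge1$. The Cohn--Elkies bound on the density of circle packings is
\[
\Delta_{\rm LP}=\inf_{f\text{ admissible}}\frac{\pi f(0)}{4\hat f(0)} .
\]

\begin{proposition}\label{accurate}
\textup{(a)} Let $\rho>4\sqrt3/\pi$. For all large $K$ there are designs with at most $\rho K^2$ directions such that $\norm{\hat L_\nu-\hat L}=O(K^{-N})$ for every $N$. These designs are accurate.

\textup{(b)} If designs with at most $\rho K^2$ directions are accurate along a sequence $K\to\infty$, then $\rho\ge2/\Delta_{\rm LP}$.
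\end{proposition}

Cohn and Elkies \cite[Proposition 6.1]{ce} give an admissible function showing that $\Delta_{\rm LP}\le j_1^2/16$, where $j_1=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$. So the optimal constant lies between $2.179$ and $2.206$. The computer-assisted preprint \cite{openai} constructs a radial Schwartz function showing that $\Delta_{\rm LP}=\pi/(2\sqrt3)$. With this value, the bounds in (a) and (b) coincide.

We prove (a) here and (b) in Appendix \ref{app:lp}.

\begin{proof}[Proof of Proposition \ref{accurate}(a)]
Let $\Lambda$ be the lattice whose dual $\Lambda^*$ is hexagonal with minimal length $4+2\kappa$. Then $\dens\Lambda=\sqrt3(4+2\kappa)^2/(8\pi^2)$. Choose $\kappa>0$ and the charts of Lemma \ref{atlas} so that $\dens\Lambda\cdot\sum_i|O_i|<\rho$.

If $\G\in\mathscr W_K$, then $|\G|^2\in\mathscr W_{2K}$, and $2K\Pi(u,v)$ lies in the disc of radius $4K$. Apply Lemma \ref{local} to $|\G(R_i\cdot,R_i\cdot)|^2$ with the cutoffs $\chi_i^2\mathcal J(\cdot,u)\mathcal J(\cdot,v)$. By (\ref{chart}) and (\ref{sup}), the Fourier transform of $\chi_i(t)^2E_\G(R_i\theta(t))$ is $O((K+|y|)^{-N})\bar E_\G$ at all nonzero $y\in K\Lambda^*$, for every $N$. Poisson summation and Lemma \ref{atlas} now give
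\[
\sum_i\sum_{t\in K^{-1}\Lambda}\frac{\chi_i(t)^2}{K^2\dens\Lambda}\,E_\G(R_i\theta(t))=(1+O(K^{-N}))\,\bar E_\G .
\]
For large $K$, at most $\rho K^2$ of these weights are nonzero. The case $\G=1$ shows that they sum to $1+O(K^{-N})$. After normalizing them, we have (\ref{mz}) with $c_1,c_2=1+O(K^{-N})$. Since $\norm{\hat L}=O(K^4)$ by (\ref{sup}), the bound in operator norm follows.
\end{proof}

\section{The resolution limit for compactly supported molecules}\label{sec:phys}

We now solve Problem \ref{physical_problem}. For $\Cv\in L^2(B\times B)$, let $\mathcal P_\theta\Cv\mathcal P_\theta^*$ be the function obtained by integrating $\Cv$ along $\theta$ in each of its two variables. When $\Cv$ is a covariance, this is the covariance of the clean images. The slice theorem gives
\begin{equation}\label{slice}
\norm{\mathcal P_\theta\Cv\mathcal P_\theta^*}_2^2=(2\pi)^{-4}\int_{\theta^\perp\times\theta^\perp}|\hat\Cv|^2 .
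\end{equation}
Let $\Cv_\omega$ be the part of $\Cv$ with frequencies $|\xi_1|,|\xi_2|\le\omega$.

\begin{proposition}\label{physical}
For each positive $\rho\ne2/\pi$ there are $C,\gamma>0$ such that the following holds for all large $\omega$.

\textup{(a)} If $\rho>2/\pi$, there are $m\le\rho\omega^2$ directions such that every $\Cv\in L^2(B\times B)$ satisfies
\[
\norm{\Cv_\omega}_2^2\le\frac{C\omega^2}m\sum_{s=1}^m\norm{\mathcal P_{\theta_s}\Cv\mathcal P_{\theta_s}^*}_2^2+e^{-\gamma\omega}\norm\Cv_2^2 .
\]

\textup{(b)} If $\rho<2/\pi$, then for any $m\le\rho\omega^2$ directions there is a real symmetric kernel $\Cv\in L^2(B\times B)$ of finite rank with
\[
\norm\Cv_2=1,\qquad\norm{\Cv-\Cv_\omega}_2\le e^{-\gamma\omega},\qquad\max_s\norm{\mathcal P_{\theta_s}\Cv\mathcal P_{\theta_s}^*}_2\le e^{-\gamma\omega}.
\]
\end{proposition}

\begin{proof}
(a) Choose $\eps>0$ with $2(1+\eps)^2/\pi<\rho$, and let $K=\lceil(1+\eps)\omega\rceil$. Proposition \ref{stable} gives a design with $m\le\rho\omega^2$. For $0\le r\le\omega$, the function $e^{-irx}$ is bounded by $e^{\omega\sinh\tau}$ on the Bernstein ellipse with parameter $e^\tau$. Its Chebyshev truncation of degree $K$ therefore has error $O(e^{\omega\sinh\tau-K\tau})$ on $[-1,1]$. For a small fixed $\tau$, this is $O(e^{-c\omega})$.

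We insert these approximations into the Fourier integral. For $r_1,r_2\le\omega$, the function $\G(\alpha,\beta)=\hat\Cv(r_1\alpha,r_2\beta)$ is then uniformly within $O(e^{-c\omega})\norm\Cv_2$ of an element of $\mathscr W_K$. By (\ref{mz}) and (\ref{sup}),
\[
\norm\G_2^2\le\frac Cm\sum_sE_\G(\theta_s)+Ce^{-2c\omega}\norm\Cv_2^2 .
\]
Multiply by $r_1^2r_2^2\le\omega^2r_1r_2$, integrate over $[0,\omega]^2$, and use (\ref{slice}).

(b) Choose $\eps\in(0,1/4)$ with $\rho<2(1-2\eps)^2/\pi$. Put $K=\lfloor(1-2\eps)\omega\rfloor$, $M=\lfloor\eps\omega\rfloor$, and $n=K+M$. Take $\G$ from Proposition \ref{unstable} with $\Omega=S^2$, and define
\[
\hat\Cv(r_1\alpha,r_2\beta)=h(r_1)h(r_2)\G(\alpha,\beta),\qquad h(r)=(n/r)^MJ_n(r).
\]
This square-integrable function is a polynomial times $r_1^{-n}J_n(r_1)\,r_2^{-n}J_n(r_2)$. Up to a constant, $|\xi|^{-n}J_n(|\xi|)$ is the Fourier transform of $(1-|x|^2)_+^{n-3/2}$ on $\br^3$. Hence $\Cv$ has finite rank and is supported in $B\times B$. It is real and symmetric because $\hat\Cv$ is real, even, and symmetric.

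We use the standard facts $|J_n|,|J_n'|\le1$, $|J_n(r)|\le r^n/n!$, and $J_n(n)\sim cn^{-1/3}$ \cite{watson}. They show that $h\ge cn^{-1/3}$ on an interval of length $cn^{-1/3}$ ending at $n$, so $\int_0^\infty h^2r^2dr\ge1$ for large $\omega$. Since $n\le(1-\eps)\omega$, we also have $\int_\omega^\infty h^2r^2dr\le\omega^3(1-\eps)^{2M}$. Thus $\norm{\Cv-\Cv_\omega}_2/\norm\Cv_2$ is exponentially small.

Finally, $|h|\le n^M/n!\le1$ on $[0,1]$, so $\int_0^\infty h^2r\,dr\le2\int_0^\infty h^2r^2dr$. By (\ref{slice}),
\[
\norm{\mathcal P_{\theta_s}\Cv\mathcal P_{\theta_s}^*}_2^2\le16\pi^2E_\G(\theta_s)\norm\Cv_2^2 .
\]
It remains to normalize $\Cv$.
\end{proof}

The positive and negative spectral parts of the kernel in (b) are the covariances of two real Gaussian ensembles supported in $B$. These covariances are at distance one, almost entirely at frequencies below $\omega$, yet their image covariances are exponentially close in every observed direction. For a sense of scale, at $D/d=25$ the leading-order counts are about $79$ views for a single structure and $3900$ for the covariance.

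\section{Discussion}\label{discussion}

We found separate thresholds for inverting $\hat L_\nu$, for inverting it stably, and for replacing it by the projection covariance transform. Each corresponds to a planar shape. The exact ghosts $F(\alpha\times\beta)$ have local spectrum in a disc of radius $K$. The approximate ghosts fill the circumscribed square, which accounts for the factor $4/\pi$ between the first two thresholds. Accuracy requires that nothing alias within the disc of radius $4K$.

Our results concern arbitrary covariances. We have no useful bound on the rank of the ghosts, and a low-rank assumption can reduce the number of views. It would be interesting to know how the thresholds depend on the rank.

We have also counted distinct directions rather than images. A particle data set usually has far more images than these thresholds. For such data the relevant statement is the local one in Proposition \ref{unstable}, which is of concern when the specimen has preferred orientations. It says that stability needs asymptotically at least $K^2/\pi^2$ views per steradian in every cap, counting $\theta$ and $-\theta$ as one direction. A bounded contrast transfer function cannot remove this obstruction, since it multiplies the data by a bounded filter.

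Finally, the second and third thresholds are asymptotic, and we have not tested them numerically. The constant $c_1$ in Proposition \ref{stable} comes from Vandermonde matrices and may be very small when $\rho$ is near $2/\pi$. Finding the best $c_1$ for $\rho$ between $2/\pi$ and $4\sqrt3/\pi$ is an open problem, and its solution would guide the choice of directions in practice.

\appendix

\section{Proof of Proposition \ref{unstable}}\label{app:ghost}

Let $\delta>0$ be small, to be fixed in Step 3 in terms of $\rho$ and $\Omega$, and let $\eta=\delta^2$. We take $K$ large in terms of $\delta$. The constants in $O(\delta)$ are absolute. A quantity is \emph{negligible} if it is $O(e^{-cK})$ with constants depending only on $\delta$. Multiplication by a power of $K$ preserves this property.

\medskip\noindent\emph{Step 1. A space of localized polynomials.}
For a zero $x_0$ of the Chebyshev polynomial $T_N$, the Lagrange polynomial
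\[
\ell_{N,x_0}(x)=\frac1N\Big(1+2\sum_{k=1}^{N-1}T_k(x_0)T_k(x)\Big)
\]
equals one at $x_0$, vanishes at the other zeros, and is bounded by $2$ on $[-1,1]$. At least $2\eta N/\pi-1$ zeros lie in $[-\eta,\eta]$. Put
\[
N_2=\lfloor\delta K\rfloor,\qquad N_3=\lfloor(1-2\delta)K\rfloor,\qquad M=\lfloor\eta K\rfloor .
\]
Let $U_0=\{\alpha\in S^2:\alpha_1>0,\ |\alpha_2|,|\alpha_3|\le\eta\}$, and let $U$ be its geodesic $\eta^2$-neighborhood. Then $|U|=4\eta^2(1+O(\delta))$. Let $A$ be the set of $a\in U_0$ with $T_{N_2}(a_2)=T_{N_3}(a_3)=0$. For $a\in A$, define
\[
\phi_a(\alpha)=\ell_{N_2,a_2}(\alpha_2)\,\ell_{N_3,a_3}(\alpha_3)\Big(\frac{1+a\cdot\alpha}2\Big)^M .
\]
This polynomial has degree at most $K$. It equals one at $a$ and vanishes on the rest of $A$. It is bounded by $4$ on $S^2$, and by the negligible quantity $4\cos^{2M}(\eta^2/2)$ outside $U$.

Let a prime denote the reflection that exchanges the first two coordinates. Let $\mathscr S\subset\mathscr W_K$ be the real vector space of functions
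\[
\mathcal F(\alpha,\beta)=\sum_{a,b\in A}c_{ab}\,\phi_a(\alpha)\phi_b(\beta'),\qquad c_{ab}\in\br .
\]
Since $\mathcal F(a,b')=c_{ab}$, the dimension of $\mathscr S$ is $(\#A)^2$, and
\begin{equation}\label{dimension}
K^4\ge\dim\mathscr S\ge(1-O(\delta))\frac{16\eta^4\delta^2K^4}{\pi^4}.
\end{equation}
Call $\mathcal F$ \emph{normalized} if $\max|c_{ab}|=1$. A normalized $\mathcal F$ is negligible outside $U\times U'$.

\medskip\noindent\emph{Step 2. The conditions imposed by one view.}
Put $H=\lfloor(\delta+6\eta)K\rfloor$. A \emph{grid} on $\Gamma_\theta\times\Gamma_\theta$ is a product of two sets of $2H+1$ equally spaced points. We claim that if a normalized $\mathcal F$ vanishes at those points of a grid that lie in $U\times U'$, then it is negligible on all of $\Gamma_\theta\times\Gamma_\theta$.

This is clear unless $\Gamma_\theta$ contains points $\alpha\in U$ and $\beta\in U'$, so suppose it does. Then $|\alpha\cdot\beta|\le3\eta$. Every point of $\Gamma_\theta$ is $x\alpha+y\beta$ with $x^2+y^2\le1/(1-3\eta)$, so its third coordinate is at most $2\eta$ in absolute value. In particular,
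\begin{equation}\label{pole}
\theta\text{ lies within distance }3\eta\text{ of }\pm e_3 .
\end{equation}
Let $\zeta(\sigma)$ parametrize $\Gamma_\theta$ by arc length. Its third coordinate is a sinusoid of amplitude at most $2\eta$, so $|\zeta_3(\sigma)|\le4\eta$ for $|\operatorname{Im}\sigma|\le1$. Bernstein's growth estimate for a polynomial $p$ of degree at most $K$ gives
\[
|p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^K\max_{[-1,1]}|p|\le e^{K|z|}\max_{[-1,1]}|p|,\qquad z\in\bc .
\]
By shifting the contour, the $j$th Fourier coefficient of $\ell_{N_3,a_3}(\zeta_3(\sigma))$ is at most $2e^{4\eta K-|j|}$. The frequencies $|j|>5\eta K$ thus contribute a negligible amount. The other two factors of $\phi_a(\zeta(\sigma))$ form a bounded trigonometric polynomial of degree at most $N_2+M$. The same holds for $\phi_b(\zeta(\sigma)')$.

It follows that on $\Gamma_\theta\times\Gamma_\theta$, the function $\mathcal F$ differs negligibly from a trigonometric polynomial of degree at most $H$ in each variable. At each grid point $\mathcal F$ is zero or negligible. The trigonometric polynomial is bounded by $(2H+1)^2$ times its maximum on the grid, because its cardinal functions are bounded by one. This proves the claim.

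\medskip\noindent\emph{Step 3. Counting the conditions.}
Let $\bm R$ be a uniformly random rotation. On the circle perpendicular to each $\bm R\theta_s$, choose a grid by shifting its two factors independently and uniformly. Let $\bm n_s$ be the number of its points in $U\times U'$. Formula (\ref{filter}), applied to the indicator of $U\times U'$, gives
\begin{equation}\label{count}
\mathbb E[\bm n_s]=\Big(\frac{2H+1}{2\pi}\Big)^2\int_{U\times U'}\frac{d\alpha\,d\beta}{2\pi|\alpha\times\beta|}\le(1+O(\delta))\frac{\delta^2K^2}{\pi^2}\cdot\frac{16\eta^4}{2\pi}.
\end{equation}
Let $\Omega_\eta$ be the set of points whose closed cap of radius $3\eta$ lies in $\Omega$. The event $\mathcal E=\{\bm R^{-1}e_3\in\Omega_\eta\}$ has probability $|\Omega_\eta|/(4\pi)$. On this event, (\ref{pole}) and $\Omega=-\Omega$ show that $\bm n_s=0$ whenever $\theta_s\notin\Omega$. By the hypothesis on the design, (\ref{count}), and (\ref{dimension}),
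\[
\mathbb E\Big[\sum_s\bm n_s\,\Big|\,\mathcal E\Big]\le\frac{4\pi}{|\Omega_\eta|}\sum_{\theta_s\in\Omega}\mathbb E[\bm n_s]\le(1+O(\delta))\frac{|\Omega|}{|\Omega_\eta|}\cdot\frac{\pi\rho}2\,\dim\mathscr S .
\]
As $\delta\to0$ we have $|\Omega_\eta|\to|\Omega|$. Since $\pi\rho/2<1$, we can fix $\delta$ so that the right side is less than $\dim\mathscr S$.

For some rotation $R$ and some choice of grids, there are then fewer vanishing conditions than unknowns. A normalized $\mathcal F\in\mathscr S$ satisfies all of them. By Step 2, it is negligible on every $\Gamma_{R\theta_s}\times\Gamma_{R\theta_s}$.

\medskip\noindent\emph{Step 4. Symmetrization.}
Define
\[
\G_0(\alpha,\beta)=\sum_{\sigma_1,\sigma_2=\pm1}(\sigma_1\sigma_2)^K\big[\mathcal F(\sigma_1\alpha,\sigma_2\beta)+\mathcal F(\sigma_2\beta,\sigma_1\alpha)\big].
\]
This function is real and symmetric. It has the parity of $K$ in each variable, so it lies in $\mathscr H_K\otimes\mathscr H_K$. It is still negligible on every $\Gamma_{R\theta_s}\times\Gamma_{R\theta_s}$. At a point $(a,b')$ with $|c_{ab}|=1$, seven of the eight terms are evaluated outside $U\times U'$. Hence $\norm{\G_0}_\infty\ge1/2$, and (\ref{sup}) gives $\norm{\G_0}_2\ge2\pi/(K+1)^2$. The function $\G=\G_0(R\,\cdot,R\,\cdot)/\norm{\G_0}_2$ has the required properties. The eigenvalue bound follows from (\ref{form}). \qed

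\section{Proof of Proposition \ref{accurate}(b)}\label{app:lp}

We magnify the design by the factor $K$ around a random point. All limits are taken along the given sequence of $K$. Let $\bm R$ be a uniformly random rotation, and define $\bm t_s\in\br^2$ almost surely by $\bm R\theta_s=\pm\theta(\bm t_s/K)$. Each $\bm t_s$ has density $\mu_K(t)/(2\pi K^2)$, where $\mu_K(t)=(1+|t|^2/K^2)^{-3/2}$. Put
\[
\bm X_K(F)=2\pi K^2\sum_sw_sF(\bm t_s).
\]
Then
\begin{equation}\label{l1}
\mathbb E|\bm X_K(F)|\le\int|F|\,\mu_K\le\norm F_1 .
\end{equation}
Call $F\in L^1(\br^2)$ \emph{good} if $\mathbb E|\bm X_K(F)-\int F|\to0$. By (\ref{l1}), the good functions form a closed subspace of $L^1$.

\begin{lemma}\label{good}
If the designs are accurate, then every $F\in L^1(\br^2)$ whose Fourier transform has compact support in $\{|y|<4\}$ is good.
\end{lemma}

\begin{proof}
Write $\sinc x=(\sin x)/x$. We first show that
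\begin{equation}\label{test}
F(t)=\sinc^2(t\cdot u-a)\,\sinc^2(t\cdot v-b)
\end{equation}
is good for all $a,b\in\br$ and all linearly independent $u,v\in S^1$.

Let $M=\lfloor\sqrt K\rfloor$, and let $N$ be the largest odd integer not exceeding $K-M$. The function $q(x)=\sin(N\arcsin x)/(Nx)$ is a polynomial of degree $N-1$, bounded on $[-1,1]$ by $\min(1,1/|Nx|)$. Put $p_a(z)=q((Kz-a)/(K+|a|))$. Then $p_a(x/K)\to\sinc(x-a)$ locally uniformly. For large $K$ we also have $|p_a(x/K)|\le\min(1,2/|x-a|)$ on $|x|\le K$. Define a polynomial of degree at most $K$ by
\[
\phi_{u,a}(\alpha)=c_M\Big(\frac{1+\alpha\cdot(u,0)}2\Big)^Mp_a(\alpha_3).
\]
Here $c_M=O(M^{1/4})$ is chosen so that $c_M^2((1+\tilde u\cdot u)/2)^{2M}d\tilde u$ is a probability measure on $S^1$. These measures converge weakly to the point mass at $u$.

Write $\alpha=(r\tilde u,x/K)$ with $r=(1-x^2/K^2)^{1/2}$, so that $d\alpha=K^{-1}d\tilde u\,dx$. For bounded $x$, replacing $r$ by $1$ changes $c_M^2((1+r\tilde u\cdot u)/2)^{2M}$ by $O(c_M^2MK^{-2})=o(1)$. For fixed $t$, the point $\alpha(t/K,\tilde u)$ has $x=t\cdot\tilde u+o(1)$, and $\mathcal J(t/K,\tilde u)\to1$, both uniformly in $\tilde u$. Hence
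\begin{equation}\label{pointwise}
\int_{\Gamma_{\theta(t/K)}}\phi_{u,a}^2\to\sinc^2(t\cdot u-a).
\end{equation}
The integral $c_M^2\int((1+r\tilde u\cdot u)/2)^{2M}d\tilde u$ is a polynomial in $r$ with nonnegative coefficients, so it is at most one for $0\le r\le1$. Dominated convergence in $x$ then gives
\begin{equation}\label{mass}
K\norm{\phi_{u,a}}_2^2\to\int_\br\sinc^2(x-a)\,dx=\pi .
\end{equation}

Let $\G_K(\alpha,\beta)=\phi_{u,a}(\alpha)\phi_{v,b}(\beta)$ and $F_K(t)=E_{\G_K}(\theta(t/K))$. By (\ref{pointwise}), $F_K\to F$ pointwise. Outside any fixed neighborhood of $((u,0),(v,0))$, the function $\G_K$ tends to zero uniformly, faster than every power of $K$. The kernel in (\ref{filter}) is integrable, and it is continuous at that point. So (\ref{mass}) yields
\[
\int F_K\,\mu_K=2\pi K^2\bar E_{\G_K}\to\frac{\pi^2}{|u\times v|}=\int F .
\]
By Scheff\'e's lemma, $F_K\mu_K\to F$ in $L^1$. Also $F\mu_K\to F$ in $L^1$, so the first inequality in (\ref{l1}) gives $\mathbb E|\bm X_K(F_K-F)|\to0$. On the other hand, accuracy and (\ref{mz}), applied to $\G_K(\bm R\,\cdot,\bm R\,\cdot)$, show that
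\[
\bm X_K(F_K)=2\pi K^2\sum_sw_sE_{\G_K}(\bm R\theta_s)=(1+O(\eps_K))\,2\pi K^2\bar E_{\G_K}\to\int F
\]
uniformly in $\bm R$. Thus $F$ is good.

The closed span of the functions (\ref{test}) is translation invariant. The Fourier transform of (\ref{test}) has no zeros in the interior of $2\Pi(u,v)$, and these interiors cover $\{|y|<4\}$. We now use Wiener's theorem in its local form \cite[Sections 7.1--7.2]{rudin}: a closed translation-invariant subspace of $L^1(\br^2)$ contains every integrable function whose Fourier transform has compact support disjoint from the common zeros of the transforms of its members. The lemma follows.
\end{proof}

The rest is a linear programming argument in the style of \cite{ce}. Fix an admissible $f$, a number $r\in(1,4)$, and $0<\kappa<\min(1,4-r)$. Choose a nonzero Schwartz function $\chi\ge0$ with $\hat\chi$ supported in $\{|y|\le\kappa\}$. Put
\[
\bm a_s=2\pi K^2w_s\chi(\bm t_s),\qquad\bm S(y)=\sum_s\bm a_se^{-iy\cdot\bm t_s},\qquad\bm Z=\sum_s\chi(\bm t_s)^2 .
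\]
Since $\bm a_s\ge0$, the sign conditions on $f$ and $\hat f$ give
\[
\int_{|y|\le r}f(y/r)|\bm S(y)|^2dy\ge r^2\sum_{s,s'}\bm a_s\bm a_{s'}\hat f(r(\bm t_s-\bm t_{s'}))\ge r^2\hat f(0)\sum_s\bm a_s^2 .
\]
By the Cauchy--Schwarz inequality, $\bm X_K(\chi^2)^2\le\bm Z\sum_s\bm a_s^2$. Therefore
\begin{equation}\label{lp}
r^2\hat f(0)\,\bm X_K(\chi^2)^2\le\bm Z\int_{|y|\le r}f(y/r)|\bm S(y)|^2dy .
\end{equation}

Lemma \ref{good} applies to $\chi^2$, so $\bm X_K(\chi^2)\to\norm\chi_2^2$ in probability. It also applies to $\chi(t)e^{-iy\cdot t}$ for each $|y|\le r$. By (\ref{l1}) and dominated convergence, $\mathbb E\int_{|y|\le r}|\bm S-\hat\chi|\to0$. Moreover, $\sup|\bm S|\le\bm X_K(\chi)$ is bounded in probability. So the integral in (\ref{lp}) converges in probability to $\int f(y/r)|\hat\chi(y)|^2dy$.

Since $m\le\rho K^2$, we have $\mathbb E[\bm Z]\le\rho\norm\chi_2^2/(2\pi)$. For any $\lambda>1$, Markov's inequality gives $\bm Z\le\lambda\rho\norm\chi_2^2/(2\pi)$ with probability at least $1-1/\lambda$. We evaluate (\ref{lp}) on this event, let $K\to\infty$, and then let $\lambda\to1$. This gives
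\[
r^2\hat f(0)\norm\chi_2^2\le\frac\rho{2\pi}\int f(y/r)|\hat\chi(y)|^2dy\le2\pi\rho\,\norm\chi_2^2\max_{|y|\le\kappa}f(y/r).
\]
Letting $\kappa\to0$ and then $r\to4$, we obtain $\rho\ge8\hat f(0)/(\pi f(0))$. The supremum of the right side over admissible $f$ is $2/\Delta_{\rm LP}$. \qed

\end{document}
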